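# A Short Proof of the Characterization of Strong Stability for Nonlinear Programs with Equality Constraints and an Abstract Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a program with a $C^2$ objective, finitely many $C^2$ equality constraints, and a constraint $x\in K$, where $K\subset\mathbf R^n$ is closed and convex. Matsumoto characterized Kojima's strong stability of a stationary solution by Lipschitz invertibility of a Karush–Kuhn–Tucker map, and by coherent orientation of its B-subderivative with sign equal to the local degree. He assumed a linear independence constraint qualification (LICQ), a regular boundary condition, and semismoothness of the projector onto $K$. We give a short proof of the whole theorem from Rademacher's theorem and the basic properties of the Brouwer degree. The proof does not use semismoothness, and it needs the other two conditions only at the point under study. Its two main steps rest on one observation: if a map nearly identifies two points, then a small linear perturbation identifies them exactly.

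**Key words.** Strong stability, Stationary solution, Normal map, Coherent orientation, Brouwer degree, Lipschitz homeomorphism

## 1 Introduction.

Let $K\subset\mathbf R^n$ be a nonempty closed convex set, and let $f:\mathbf R^n\to\mathbf R$ and $h:\mathbf R^n\to\mathbf R^\ell$ be of class $C^2$. This paper concerns the program

$$
\mathbf{Pro}(f,h;K):\qquad\text{minimize } f(x)\quad\text{subject to}\quad x\in K,\ \ h(x)=0 .
$$

A stationary solution is strongly stable in the sense of Kojima [9] if it persists, stays locally unique, and moves only a little under $C^2$-small changes of $(f,h)$. Stationary solutions are described by the zeros of a locally Lipschitz map $\psi$ built from the projector onto $K$.

The main theorem of Matsumoto [15, Theorem 4.6] assumes LICQ, a regular boundary condition, and a semismooth projector. It states that strong stability, local Lipschitz invertibility of $\psi$, and the coherent orientation property of $\partial_B\psi$ are equivalent. Under a further hypothesis on the projector, it adds the corresponding properties of the directional derivative of $\psi$. The proof in [15] imports three substantial results:

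- a criterion for strong stability in terms of one-to-one maps [14];
- an extension of Kojima's method, which gives the necessity of coherent orientation [13], [14];
- Gowda's inverse function theorem for semismooth maps [7].

Our proof uses none of them. Suppose that $\psi$ nearly identifies two points. A small rank-one perturbation of $\psi$ then has two zeros, and a degree count rules this out under coherent orientation. A small quadratic perturbation of the program has two stationary solutions, and strong stability rules this out. Either property therefore gives a lower Lipschitz bound for $\psi$, from which the rest follows quickly.

Several ingredients have earlier sources.

- For classical nonlinear programs, Klatte and Kummer [8] treat strong stability and strong regularity together. The use of quadratic perturbations to connect the two comes from that theory.
- The passage from Lipschitz invertibility to stability is the usual perturbation argument, as in Robinson [20].
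- Rank-one perturbations are familiar from radius theorems [3]. Counting the preimages of almost every value by the degree appears in Ball [1]. Kovalev and Onninen [10] combine linear perturbations with the degree.
- Our inverse function theorem, Proposition 3.1, is known for piecewise smooth maps [17] and for semismooth maps [7], [18]. For general Lipschitz maps it can be assembled from Reshetnyak's theorem that nonconstant quasiregular maps are open and discrete, the local theory of such maps [19], and a distortion estimate (see [12] or [10, Lemma 12]). We therefore claim only the elementary proof of this proposition, not its statement.

Recent work on the Aubin property [11], [16] also passes from degree $\pm1$ to invertibility, by a theorem on open discrete maps. No such theorem is needed here.

In section 2,

- we give the definitions and list the textbook facts that we use.

In section 3,

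- we prove the inverse function theorem and one lemma on projectors.

In section 4,

- under LICQ and the regular boundary condition, we prove Matsumoto's theorem without semismoothness.

In section 5,

- we show by an example that the regular boundary condition cannot be omitted.

## 2 Preliminaries.

Vectors are columns, vector norms are Euclidean, and matrix norms are operator norms. We use the following notation.

| Symbol | Meaning |
|---|---|
| $B_\delta(x)$ | the closed ball with center $x$ and radius $\delta$ |
| $\rho$ | the Euclidean projector onto $K$ |
| $x^+,\ x^-$ | $\rho(x)$ and $x-\rho(x)$ |
| $\sigma_K(u)$ | the normal cone of $K$ at $u\in K$ |
| $\mathbf R\sigma_K(u)$ | the linear span of $\sigma_K(u)$ |
| $\partial_BF(z)$ | the set of limits of $DF(z_k)$, where $z_k\to z$ and $F$ is differentiable at $z_k$ |
| $\Vert(f,h)\Vert_U$ | the supremum on $U$ of the norms of $f,h_1,\dots,h_\ell$ and of their first and second derivatives |

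Recall that $v\in\sigma_K(u)$ if and only if $\rho(u+v)=u$, that $\sigma_K$ has a closed graph, and that

$$
\|\rho(x)-\rho(x')\|^2\le\langle\rho(x)-\rho(x'),\,x-x'\rangle . \tag{2.1}
$$

In particular, $\rho$ is nonexpansive (see [4]).

**Definition 2.1.** For $z=(x,\lambda)\in\mathbf R^{n+\ell}$, put

$$
\psi(z;f,h)=\big(\nabla f(x^+)+Dh(x^+)^T\lambda+x^-,\ h(x^+)\big).
$$

A zero $z$ of this map is a *stationary point* of $\mathbf{Pro}(f,h;K)$, and $x^+$ is then a *stationary solution*.

Throughout, $\bar z=(\bar x,\bar\lambda)$ is a stationary point of $\mathbf{Pro}(\bar f,\bar h;K)$. We write $\bar\psi=\psi(\cdot\,;\bar f,\bar h)$ and $B=D\bar h(\bar x^+)$.

**Definition 2.2.** The solution $\bar x^+$ is *strongly stable* if there is a ball $U=B_\delta(\bar x^+)$, $\delta>0$, with the following property. Whenever $\|(f,h)-(\bar f,\bar h)\|_U$ is small enough, $\mathbf{Pro}(f,h;K)$ has exactly one stationary solution in $U$, and this solution tends to $\bar x^+$ as $\|(f,h)-(\bar f,\bar h)\|_U\to0$.

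The next two conditions are Conditions 2.3 and 4.4 of [15], imposed at the reference point only.

**Condition 2.3 (LICQ).** $B^T\mu\notin\mathbf R\sigma_K(\bar x^+)$ for every nonzero $\mu\in\mathbf R^\ell$.

**Condition 2.4 (regular boundary condition).** $\ker C\subset\mathbf R\sigma_K(\bar x^+)$ for every $C\in\partial_B\rho(\bar x)$.

**Fact 2.5.** (see [5]) *A Lipschitz map on an open subset of $\mathbf R^N$ is differentiable almost everywhere. A Lipschitz map from a subset of $\mathbf R^N$ to $\mathbf R^N$ sends null sets to null sets.*

Let $D\subset\mathbf R^N$ be a closed ball, and let $F:D\to\mathbf R^N$ be continuous with no zero on $\partial D$. We write $\deg(F,D)$ for the Brouwer degree at the value $0$. For an isolated zero $z$, the *index* $\deg(z;F)$ is the degree on a sufficiently small ball centered at $z$.

**Fact 2.6.** (see [2, Chapter 1])

- (D1) *If $G$ is continuous on $D$ and $\|G-F\|<\|F\|$ on $\partial D$, then $\deg(G,D)=\deg(F,D)$.*
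- (D2) *If $\deg(F,D)\ne0$, then $F$ has a zero in $D$.*
- (D3) *If $F$ has finitely many zeros in $D$, then $\deg(F,D)$ is the sum of their indices.*
- (D4) *If $F$ is differentiable at a zero $z$ and $\det DF(z)\neq0$, then $z$ is an isolated zero with index $\operatorname{sgn}\det DF(z)$.*

In (D4), differentiability at the single point $z$ suffices: compare $F$ with its linearization by (D1).

## 3 An Inverse Function Theorem and a Lemma on Euclidean Projectors.

A map that is Lipschitz near $\bar z$ is a *Lipschitz homeomorphism around $\bar z$* if it sends a neighborhood of $\bar z$ bijectively onto a neighborhood of the image of $\bar z$, with Lipschitz inverse.

**Proposition 3.1.** *Let $F$ be a Lipschitz map from a neighborhood of $\bar z\in\mathbf R^N$ to $\mathbf R^N$, with $F(\bar z)=0$. The following are equivalent.*

- (H) *$F$ is a Lipschitz homeomorphism around $\bar z$.*
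- (E) *For some $m>0$, $\|F(z)-F(z')\|\ge m\|z-z'\|$ for all $z,z'$ near $\bar z$.*
- (O) *The zero $\bar z$ is isolated, and $\operatorname{sgn}\det A=\deg(\bar z;F)\ne0$ for every $A\in\partial_BF(\bar z)$.*
- (J) *The zero $\bar z$ is isolated, its index $s$ is $\pm1$, and for some $c>0$ we have $s\det DF\ge c$ almost everywhere near $\bar z$.*

**Proof:** (H)⇒(E) is immediate.

(E)⇒(O) and (H). Let $D$ be a closed ball centered at $\bar z$ on which (E) holds, and put $s=\deg(F,D)=\deg(\bar z;F)$. By (D1), $\deg(F-y,D)=s$ for all small $y$.

Let $F$ be differentiable at a point $z$ near $\bar z$. By (E), $|\det DF(z)|\ge m^N$, and $z$ is the only zero of $F-F(z)$ in $D$. So (D3) and (D4) give $\operatorname{sgn}\det DF(z)=s$. Since such points exist, $s=\pm1$. Passing to the limit in $s\det DF(z)\ge m^N$ gives (O). By (D2), $F(D)$ contains all small $y$, which together with (E) gives (H).

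(O)⇒(J). The derivatives of $F$ are bounded, so $\partial_BF(\bar z)\neq\emptyset$ and $s=\pm1$. If (J) failed, there would be points $z_k\to\bar z$ with $s\det DF(z_k)<1/k$. A cluster point of $DF(z_k)$ would violate (O).

(J)⇒(E). We may assume $\bar z=0$. Choose a closed ball $D$ centered at $0$ in which $F$ has no other zero, and a set $\Gamma\subset\operatorname{int}D$ of full measure on which $F$ is differentiable with $s\det DF\ge c$. Since $DF$ is bounded and $\min_{\partial D}\|F\|>0$, there is $m>0$ such that every map

$$
G(z)=F(z)+Ez+y,\qquad\|E\|<m,\quad\|y\|<m, \tag{3.1}
$$

satisfies $s\det DG>0$ on $\Gamma$, has no zero on $\partial D$, and has $\deg(G,D)=s$.

*We claim that no map (3.1) has two zeros in $\Gamma$.* Suppose that $G$ has two. By (D4), they are the centers of disjoint balls in $D$ on which $G$ has degree $s$. By (D1) and (D2), $G-p$ has a zero in each ball for all small $p$. Choose such a $p$ outside the null set $G(D\setminus\Gamma)$, with $\|y-p\|<m$. Then $G-p$ is again of the form (3.1), and all its zeros in $D$ lie in $\Gamma$. Each of them is isolated with index $s$, so by compactness their number $k\ge2$ is finite. Now (D3) gives $s=ks$, a contradiction.

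Let $z,z'\in\Gamma$, with $z$ so close to $0$ that $\|F(z)\|+m\|z\|<m$. Suppose that $\|F(z)-F(z')\|<m\|z-z'\|$. Put

$$
E=-\frac{(F(z)-F(z'))(z-z')^T}{\|z-z'\|^2},\qquad y=-F(z)-Ez .
$$

This defines a map (3.1) that vanishes at both $z$ and $z'$, contrary to the claim. So the inequality in (E) holds for points of $\Gamma$ near $0$, and by density for all points near $0$. ∎

The next lemma is how the regular boundary condition enters. Compare [6, Theorem 3.1], where related facts are obtained from generalized Jacobians.

**Lemma 3.2.** *Suppose that $Cw\ne0$ for every $C\in\partial_B\rho(\bar x)$. Let $x_k,x_k'\to\bar x$, $t_k>0$, $t_k\to0$, and $(x_k-x_k')/t_k\to w$. Then $(\rho(x_k)-\rho(x_k'))/t_k$ does not tend to $0$.*

**Proof:** By boundedness of $D\rho$ and the hypothesis, there is $c>0$ such that $\|D\rho(x)w\|^2\ge c$ at all points of differentiability in an open ball about $\bar x$. By (2.1), $\langle D\rho(x)w,w\rangle\ge c$ at those points.

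By Fubini's theorem we may integrate this inequality along almost every line parallel to $w$. By continuity, we obtain

$$
\langle\rho(x+tw)-\rho(x),w\rangle\ge ct\qquad(t>0)
$$

whenever $x$ and $x+tw$ lie in the ball. Take $x=x_k'$ and $t=t_k$, and note that $\rho(x_k)=\rho(x_k'+t_kw)+o(t_k)$. ∎

## 4 Characterization of Strong Stability.

We keep the labels of [15] for three properties of $\bar\psi$ at $\bar z$.

- (b2) The coherent orientation property, that is, (O) for $F=\bar\psi$.
- (c) $\bar\psi$ is one-to-one near $\bar z$.
- (d) $\bar x^+$ is an isolated stationary solution of $\mathbf{Pro}(\bar f,\bar h;K)$.

Property (b2) includes the isolation of the zero $\bar z$, which is needed to define its index. This also follows from (c). Under LICQ it follows from (d) as well, because $\bar z$ is the only stationary point with $x^+=\bar x^+$.

For the directional derivative of $\bar\psi$, the properties (b2) and (c) are read at $0$, and (d) means that $0$ is an isolated zero.

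We first record the standard continuity of multipliers.

**Lemma 4.1.** *Assume LICQ. Let $z_k=(x_k,\lambda_k)$ be a stationary point of $\mathbf{Pro}(f_k,h_k;K)$, and suppose that $x_k^+\to\bar x^+$, $\nabla f_k(x_k^+)\to\nabla\bar f(\bar x^+)$, and $Dh_k(x_k^+)\to B$. Then $z_k\to\bar z$.*

**Proof:** Put $r_k=\|\lambda_k-\bar\lambda\|$. Stationarity gives

$$
x_k^-=\bar x^--B^T(\lambda_k-\bar\lambda)+o(1+r_k).
$$

So it suffices to show that $r_k\to0$. Otherwise, along a subsequence, $1/r_k\to\tau<\infty$ and $(\lambda_k-\bar\lambda)/r_k\to\mu\ne0$. Since $x_k^-/r_k\in\sigma_K(x_k^+)$, the limit $\tau\bar x^--B^T\mu$ lies in $\sigma_K(\bar x^+)$. Hence $B^T\mu\in\mathbf R\sigma_K(\bar x^+)$, contrary to LICQ. ∎

**Theorem 4.2.** *Assume Conditions 2.3 and 2.4.*

*(i) The following are equivalent.*

- (1) *$\bar x^+$ is a strongly stable stationary solution of $\mathbf{Pro}(\bar f,\bar h;K)$.*
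- (2) *$\bar\psi$ is a Lipschitz homeomorphism around $\bar z$.*
- (3) *(b2) and (c) hold for $\bar\psi$ at $\bar z$.*
- (4) *(b2) and (d) hold for $\bar\psi$ at $\bar z$.*

*(ii) Suppose also that $\rho$ has a directional derivative $\rho'$ at $\bar x$, and that $\partial_B\rho(\bar x)\subset\partial_B\rho'(0)$. Then $\bar\psi$ has a directional derivative $\Phi$ at $\bar z$, and (1)–(4) are equivalent to each of the following.*

- (5) *$\Phi$ is a Lipschitz homeomorphism of $\mathbf R^{n+\ell}$ onto itself, with Lipschitz inverse.*
- (6) *(b2) and (c) hold for $\Phi$ at $0$.*
- (7) *(b2) and (d) hold for $\Phi$ at $0$.*

**Proof:** Put $H(z)=\nabla^2\bar f(x^+)+\sum_i\lambda_i\nabla^2\bar h_i(x^+)$ and $\bar H=H(\bar z)$.

**(i)** By Proposition 3.1, (2) is equivalent to (b2). Also, (2) implies (c), and (1) implies (d). It therefore suffices to prove (1)⇔(2).

**(1)⇒(2).** Suppose that (2) fails, so that (E) fails for $\bar\psi$. Then there are points $z_k\ne z_k'$ tending to $\bar z$ such that

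$$
\bar\psi(z_k)-\bar\psi(z_k')=o(t_k),\qquad t_k=\|z_k-z_k'\| . \tag{4.1}
$$

Put $u_k=\rho(x_k)$, $u_k'=\rho(x_k')$, and $d_k=u_k-u_k'$. Passing to a subsequence, we may assume that $(z_k-z_k')/t_k\to(w,\mu)\ne0$ and $d_k/t_k\to e$. The map $(u,\lambda)\mapsto\nabla\bar f(u)+D\bar h(u)^T\lambda$ is $C^1$, so the first block of (4.1) gives

$$
\bar He+B^T\mu+w-e=0 .
$$

If $e=0$, then $w=-B^T\mu$ and hence $\mu\neq0$. LICQ gives $w\notin\mathbf R\sigma_K(\bar x^+)$, so Condition 2.4 gives $Cw\ne0$ for every $C\in\partial_B\rho(\bar x)$. This contradicts Lemma 3.2. Thus $e\ne0$. For large $k$, therefore, $d_k\ne0$ and $t_k=O(\|d_k\|)$.

We now drop the index $k$ and construct a nearby program for which both $z$ and $z'$ are stationary. Write $\bar\psi(z)=(a,b)$ and $\bar\psi(z')=(a',b')$, and put

$$
\Delta=\frac{(b-b')d^T}{\|d\|^2},\qquad p=a'-\Delta^T\lambda',\qquad q=a-a'-\Delta^T(\lambda-\lambda').
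$$

By (4.1) and $t=O(\|d\|)$, we have $\Delta\to0$, $p\to0$, and $q=o(\|d\|)$. The symmetric matrix

$$
S=\frac{qd^T+dq^T}{\|d\|^2}-\frac{\langle q,d\rangle\,dd^T}{\|d\|^4}
$$

(Powell's symmetric secant formula) satisfies $Sd=q$ and $\|S\|\le3\|q\|/\|d\|\to0$. Define

$$
\begin{aligned}
f(v)&=\bar f(v)-\langle p,v\rangle-\tfrac12\langle S(v-u'),v-u'\rangle,\\
h(v)&=\bar h(v)-b'-\Delta(v-u').
\end{aligned}
$$

Then

$$
\begin{aligned}
\psi(z';f,h)&=(a'-p-\Delta^T\lambda',\ b'-b')=0,\\
\psi(z;f,h)&=(a-p-Sd-\Delta^T\lambda,\ b-b'-\Delta d)=0 .
\end{aligned}
$$

So $u\ne u'$ are two stationary solutions of $\mathbf{Pro}(f,h;K)$, and both tend to $\bar x^+$. Since $p,S,b',\Delta\to0$, we have $\|(f,h)-(\bar f,\bar h)\|_U\to0$ for every ball $U$. Thus (1) fails.

**(2)⇒(1).** Let (E) hold for $\bar\psi$ on $W=B_r(\bar z)$, where $0<r<1$. There is $\delta\in(0,r)$ with the following property. If $U=B_\delta(\bar x^+)$ and

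$$
\eta:=\|(f,h)-(\bar f,\bar h)\|_U\le\delta,
$$

then every stationary point of $\mathbf{Pro}(f,h;K)$ with $x^+\in U$ lies in $W$. Indeed, counterexamples for $\delta=1/k$ would contradict Lemma 4.1.

The set $Z=\{z\in W:x^+\in U\}$ contains $B_\delta(\bar z)$. Put

$$
g(z)=\psi(z;f,h)-\bar\psi(z)=\big(\nabla(f-\bar f)(x^+)+D(h-\bar h)(x^+)^T\lambda,\ (h-\bar h)(x^+)\big).
$$

Since $U$ is convex, $\rho$ is nonexpansive, and $\lambda$ is bounded on $W$, there is a constant $M$, independent of $(f,h)$, such that

$$
\|g(z)\|\le M\eta,\qquad\|g(z)-g(z')\|\le M\eta\|z-z'\|\qquad(z,z'\in Z).
$$

Now let $\eta\le\delta$ and $M\eta<m\delta$.

- *Existence.* On $\partial B_\delta(\bar z)$ we have $\|g\|<m\delta\le\|\bar\psi\|$. By (O), the degree of $\bar\psi$ on this ball is nonzero. So $\bar\psi+g$ has a zero in the ball, by (D1) and (D2).
- *Uniqueness.* Two zeros $z,z'\in Z$ satisfy $m\|z-z'\|\le\|g(z)-g(z')\|\le M\eta\|z-z'\|$. Since $M\eta<m$, they coincide.
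- *Continuity.* The zero satisfies $m\|x^+-\bar x^+\|\le m\|z-\bar z\|\le\|g(z)\|\le M\eta$.

Every stationary solution in $U$ comes from a zero in $Z$, so (1) holds.

**(ii)** By the chain rule,

$$
\Phi(w,\mu)=\big(\bar H\rho'(w)+w-\rho'(w)+B^T\mu,\ B\rho'(w)\big).
$$

This map is positively homogeneous and globally Lipschitz. The maps $\zeta\mapsto\bar\psi(\bar z+t\zeta)/t$ have a common Lipschitz constant on the unit ball for small $t>0$. Hence they converge to $\Phi$ uniformly on that ball as $t\downarrow0$, which means that

$$
\bar\psi(\bar z+\zeta)=\Phi(\zeta)+o(\|\zeta\|). \tag{4.2}
$$

**(2)⇒(5).** Apply (E) at $\bar z+t\zeta$ and $\bar z+t\zeta'$, divide by $t$, and let $t\downarrow0$. This gives $\|\Phi(\zeta)-\Phi(\zeta')\|\ge m\|\zeta-\zeta'\|$ for all $\zeta,\zeta'$. By Proposition 3.1 the image of $\Phi$ contains a neighborhood of $0$, so by homogeneity $\Phi$ is onto.

**(5)⇒(6)⇒(7).** The first implication follows from Proposition 3.1, and the second is immediate.

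**(7)⇒(2).** We verify (J) for $\bar\psi$. Put $s=\deg(0;\Phi)$, which is $\pm1$ by (b2). Since $0$ is an isolated zero, homogeneity gives $\|\Phi(\zeta)\|\ge m'\|\zeta\|$ for some $m'>0$. By (4.2) and (D1), $\bar z$ is an isolated zero of $\bar\psi$ with index $s$.

Define

$$
A(z,C)=\begin{pmatrix}H(z)C+I-C&D\bar h(x^+)^T\\ D\bar h(x^+)C&O\end{pmatrix}.
$$

We have $D\bar\psi(z)=A(z,D\rho(x))$ whenever $\rho$ is differentiable at $x$, and so for almost every $z$. Likewise, $D\Phi(w,\mu)=A(\bar z,D\rho'(w))$ whenever $\rho'$ is differentiable at $w$. Hence $A(\bar z,C)\in\partial_B\Phi(0)$ for every $C\in\partial_B\rho'(0)$.

If (J) failed, there would be points $z_k\to\bar z$ with $s\det A(z_k,D\rho(x_k))<1/k$. A cluster point $C$ of $D\rho(x_k)$ lies in $\partial_B\rho(\bar x)\subset\partial_B\rho'(0)$ and satisfies $s\det A(\bar z,C)\le0$. This contradicts (b2) for $\Phi$. So (J) holds, and Proposition 3.1 gives (2). ∎

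**Remark 4.3.** Theorem 4.2 contains Theorem 4.6 of [15]. It also contains Corollary 4.7 of [15], which is the case of a closed convex cone. That corollary is derived in [15] from the assertion that the projector onto every such cone is semismooth. The argument given for the assertion (Proposition 3.17 there) bounds a remainder by $o(1)$, whereas semismoothness requires $o(\|x-y\|)$. The present proof of the corollary does not depend on the assertion.

## 5 The Role of the Regular Boundary Condition.

Condition 2.4 was used once, to show that $e\neq0$ in the proof of (1)⇒(2). That implication is false without it.

**Example 5.1.** Let

$$
K=\{(a,b)\in\mathbf R^2:b\ge|a|^{3/2}\},\qquad\bar f(a,b)=b,\qquad\bar h(a,b)=a .
$$

The point $\bar z=((0,-1),0)$ is stationary, with $\bar x^+=0$. LICQ holds because $\sigma_K(0)$ is the ray through $(0,-1)$.

Fix a small ball $U$ about $0$, and let $(f,h)$ be close to $(\bar f,\bar h)$ on $U$. The gradients of $f$ and $h$ are linearly independent on $U$, so no point of $U\cap\operatorname{int}K$ is a stationary solution. On the arc $U\cap\partial K$, the function $a\mapsto h(a,|a|^{3/2})$ is strictly increasing and changes sign. It therefore has exactly one zero, which tends to $0$ with the perturbation. At the corresponding point, $K$ has an outer normal $\nu$ close to $(0,-1)$. Hence $-\nabla f=\lambda\nabla h+\tau\nu$ for some $\lambda$ and some $\tau$ close to $1$, and the point is a stationary solution. Thus (1) holds.

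For $a>0$, consider

$$
z_a=\Big(\big(a+\tfrac32\sqrt a,\ a^{3/2}-1\big),\ -\tfrac32\sqrt a\Big).
$$

Its first block projects to $(a,a^{3/2})$, so $\bar\psi(z_a)=((0,0),a)$. As $a\downarrow0$ we have $z_a\to\bar z$, while $\|z_a-\bar z\|\ge\frac32\sqrt a$. So (E) fails, and therefore (2) fails.

## 6 Conclusions.

For $C^2$ data and a closed convex set $K$, under LICQ and the regular boundary condition at the reference point, strong stability and coherent orientation are each equivalent to a lower Lipschitz bound for $\bar\psi$. The bound follows from strong stability by a quadratic perturbation, and from coherent orientation by a rank-one perturbation. This proves part (i) of Matsumoto's theorem, and part (ii) follows under his directional differentiability and inclusion hypotheses. Neither part requires the projector to be semismooth.

## References

[1] J. M. Ball, Global invertibility of Sobolev functions and the interpenetration of matter, Proc. Roy. Soc. Edinburgh Sect. A, 88 (1981), pp. 315–328.

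[2] K. Deimling, Nonlinear Functional Analysis, Springer, Berlin, 1985.

[3] A. L. Dontchev, A. S. Lewis and R. T. Rockafellar, The radius of metric regularity, Trans. Amer. Math. Soc., 355 (2003), pp. 493–517.

[4] F. Facchinei and J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[5] H. Federer, Geometric Measure Theory, Springer, New York, 1969.

[6] H. Gfrerer and J. V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles, arXiv:2602.05684, 2026.

[7] M. S. Gowda, Inverse and implicit function theorems for H-differentiable and semismooth functions, Optim. Methods Softw., 19 (2004), pp. 443–461.

[8] D. Klatte and B. Kummer, Strong stability in nonlinear programming revisited, J. Austral. Math. Soc. Ser. B, 40 (1999), pp. 336–352.

[9] M. Kojima, Strongly stable stationary solutions in nonlinear programs, in Analysis and Computation of Fixed Points, S. M. Robinson, ed., Academic Press, New York, 1980, pp. 93–138.

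[10] L. V. Kovalev and J. Onninen, On invertibility of Sobolev mappings, arXiv:0812.2350, 2008.

[11] J. Ma and D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194, version of August 2026.

[12] O. Martio and J. Väisälä, Elliptic equations and maps of bounded length distortion, Math. Ann., 282 (1988), pp. 423–443.

[13] T. Matsumoto, An algebraic condition equivalent to strong stability of stationary solutions of nonlinear positive semidefinite programs, SIAM J. Optim., 16 (2005), pp. 452–470.

[14] T. Matsumoto, An algebraic criterion for strong stability of stationary solutions of nonlinear programs with an abstract convex constraint, J. Oper. Res. Soc. Japan, 48 (2005), pp. 269–283.

[15] T. Matsumoto, Characterization of strong stability of stationary solutions of nonlinear programs with a finite number of equality constraints and an abstract convex constraint, Research Report B-418, Department of Mathematical and Computing Sciences, Tokyo Institute of Technology, 2005, revised 2006.

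[16] W. Ouyang and A. Milzarek, From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164, 2026.

[17] J.-S. Pang and D. Ralph, Piecewise smoothness, local invertibility, and parametric analysis of normal maps, Math. Oper. Res., 21 (1996), pp. 401–426.

[18] J.-S. Pang, D. Sun and J. Sun, Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems, Math. Oper. Res., 28 (2003), pp. 39–63.

[19] S. Rickman, Quasiregular Mappings, Springer, Berlin, 1993.

[20] S. M. Robinson, Strongly regular generalized equations, Math. Oper. Res., 5 (1980), pp. 43–62.
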